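\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathcal E}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newenvironment{pf}{\par\noindent{\bf Proof}\ }{\qed\par\medskip}
\newenvironment{rem}{\par\noindent{\bf Remark}\ }{\par\medskip}

\begin{document}
\title[The Product Formula for G/G/1 Waiting Times]
{An Elementary Proof of the Product Formula for G/G/1 Waiting Times
with Increments Bounded Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stable single-server queue whose increments (service time minus
interarrival time) are independent and identically distributed, with
positive and finite essential supremum $c$. We give a short proof that the
Laplace transform of the waiting time is $\exp(c\theta/2)$ divided by a
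product over the left half-plane roots of the characteristic equation. This
is Wenocur's product theorem with its remaining hypotheses removed. Two
applications of the maximum principle construct the product and identify
the exponent. Neither Hadamard's factorization theorem nor the theory of
the Cartwright class is used.

We also recover the companion product for increments bounded below and,
under Wenocur's lower bound on a sequence of semicircles, the partial
fraction expansion.
\end{abstract}
\subjclass{Primary 60K25; Secondary 30D20, 44A10}
\keywords{G/G/1, Wiener-Hopf Factorization, Infinite Products}
\maketitle

\section{The Steady-State Waiting Time}

The steady-state waiting time $W$ of a G/G/1 queue obeys Lindley's equation
\begin{equation}\label{lindley}
W \stackrel{\mathcal L}{=} (W+U)^+ ,
\end{equation}
where $U=Y-X$, a service time minus an interarrival time, is independent
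of $W$. We assume throughout that the queue is stable, that is, $\E[U]<0$.
Then we may take $W=\sup_{n\ge0}S_n<\infty$, where $S_n$ is the sum of $n$
independent copies of $U$ (Lindley \cite{lindley}). Set
\[
\psi(\theta)=\E[e^{-\theta W}],\qquad
F(\theta)=\E[e^{-\theta U}]-1,\qquad c=\esssup U .
\]
A function $v$ has {\it exponential order} $a$ at $+\infty$ (or $-\infty$)
if $|x|^{-1}\log|v(x)|\to a$ as the real variable $x$ tends to that limit.
For $u<c$ and $x>0$ we have
\begin{equation}\label{order}
P(U>u)\,e^{ux}\le 1+F(-x)\le e^{cx}.
\end{equation}
So $F$ has a positive and finite exponential order at $-\infty$ exactly
when $0<c<\infty$, and that order is $c$.

In this case Wenocur \cite[Theorem 2.3]{wenocur} expresses $\psi$ as an
infinite product over the zeroes of $F$, assuming among other things that
the zeroes are asymptotically evenly spaced. Kuznetsov and Peng
\cite[Theorem 1]{kp} had earlier obtained the analogous product for
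exponentially killed L\'evy processes with bounded positive jumps. They
assume nothing about the zeroes and rely instead on the theory of entire
functions of Cartwright class. Our proof needs neither the spacing nor that
theory. It consists of Lemma \ref{identities}, the two paragraphs after
Theorem \ref{main}, and Lemma \ref{product}.

\section{Factorization and Inversion Results}

Let $\tau=\inf\{n:S_n>0\}$ be the first ladder epoch and let
$I=\max(-W-U,0)$ be the idle time. Define
\[
q=P(\tau=\infty)=P(W=0),\quad
G(\theta)=\E[e^{-\theta S_\tau};\tau<\infty],\quad
J(\theta)=1-\E[e^{\theta I}].
\]
The following identities are classical (cf.\ Feller
\cite[Chapter XII]{feller} and Marshall \cite{marshall}).

\begin{lem}\label{identities}
We have $q>0$ and
\begin{align}
\psi(\theta)(1-G(\theta))&=q &&(\Re\theta\ge0),\label{ladder}\\
\psi(\theta)F(\theta)&=-J(\theta) &&(\Re\theta=0).\label{idle}
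\end{align}
Moreover $0<|J(\theta)|\le2$ for $\Re\theta<0$.
\end{lem}
\begin{pf}
On $\{\tau<\infty\}$, $W$ is $S_\tau$ plus an independent copy of $W$.
Hence $\psi=q+G\psi$, which is (\ref{ladder}), and
$q=\psi(1)(1-G(1))>0$. For (\ref{idle}), take expectations in
\[
e^{-\theta(W+U)^+}+e^{\theta I}=e^{-\theta(W+U)}+1
\]
and use (\ref{lindley}). Finally $P(I>0)\ge qP(U<0)>0$, so
$|\E[e^{\theta I}]|<1$ for $\Re\theta<0$.
\end{pf}

\begin{thm}\label{main}
Let the queue be stable with $0<c<\infty$. Then $F$ has exactly one
negative real zero $z_0$, and it is simple. Let $z_1,z_2,\dots$ be the
zeroes of $F$ with $\Re z<0<\Im z$, listed with multiplicity in any order.
Then $\psi$ extends meromorphically to the plane, and
\begin{equation}\label{mainEq}
\psi(\theta)=e^{c\theta/2}\Bigl(1-\frac{\theta}{z_0}\Bigr)^{-1}
\prod_{k\ge1}\Bigl(1-\frac{2\theta\,\Re z_k}{|z_k|^2}
+\frac{\theta^2}{|z_k|^2}\Bigr)^{-1},
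\end{equation}
where the product converges absolutely away from its poles.
\end{thm}
\begin{pf}
Since $0<S_\tau\le c$ on $\{\tau<\infty\}$, the function $f=(1-G)/q$ is
entire and real on the real axis, and
$|f(\theta)|\le(2/q)\max(1,e^{-c\Re\theta})$. By (\ref{ladder}),
$f\psi=1$ on $\Re\theta\ge0$. Thus $f(0)=1$, $f$ has no zeroes in that
half-plane, and $1/f$ continues $\psi$. The function $F+fJ$ is analytic on
$\Re\theta<0$, continuous up to the imaginary axis, and zero on the axis by
(\ref{idle}). Schwarz reflection and the identity theorem give
\begin{equation}\label{wh}
F=-fJ\qquad(\Re\theta\le0).
\end{equation}
Hence the zeroes of $f$ are exactly those of $F$ in $\Re\theta<0$, with the
same multiplicities. On the real axis $f'>0$ and $f(-\infty)=-\infty$,
because $P(\tau<\infty)\ge P(U>0)>0$. So just one of these zeroes is real,
and it is simple.

For $x>0$ we have $1\le f(x)\le1/q$ and, by (\ref{wh}),
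$|F(-x)|/2\le|f(-x)|\le(2/q)e^{cx}$. In view of (\ref{order}), $f$ has
exponential order $0$ at $+\infty$ and $c$ at $-\infty$. Apply Lemma
\ref{product} to $f$ and pair each non-real zero with its conjugate to
obtain (\ref{mainEq}).
\end{pf}

\begin{rem}
Theorem 2.3 of \cite{wenocur} assumes that $F$ has exponential order
$-\alpha>0$ at $-\infty$. By (\ref{order}) this says that $c=-\alpha$, and
(\ref{mainEq}) is then the conclusion of that theorem. We have not used its
other hypotheses: analyticity of the transforms of $X$ and $Y$, the
non-lattice condition, the asymptotics of $\Re z_k$ and $\Im z_k$, and the
lower bound for $|F|$ on semicircles.
\end{rem}

The next two theorems recover the results that accompany (\ref{mainEq}) in
\cite{wenocur}. They play no part in its proof.

\begin{thm}\label{chi}
Let the queue be stable with $d=\esssup(-U)<\infty$. Then
$\chi(\theta)=\psi(\theta)F(\theta)/\theta$ extends to an entire function.
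It has no zeroes on the real axis or in $\Re\theta<0$, and it has the same
zeroes as $F$ in $\Re\theta>0$. If $w_1,w_2,\dots$ are the zeroes of $\chi$
with $\Im w>0$, listed with multiplicity, then
\begin{equation}\label{chiEq}
\chi(\theta)=\E[I]\,e^{d\theta/2}\prod_{k\ge1}
\Bigl(1-\frac{2\theta\,\Re w_k}{|w_k|^2}+\frac{\theta^2}{|w_k|^2}\Bigr).
\end{equation}
If in addition $|w_k|\sim2\pi k/\alpha$ for some $\alpha>0$, then
$d=\alpha$.
\end{thm}
\begin{pf}
We have $I\le d$, and $P(I>t)\ge qP(U<-t)>0$ for $0\le t<d$. This time
reflection extends (\ref{idle}) to $\Re\theta\ge0$, so
\[
\chi(\theta)=-J(\theta)/\theta=\int_0^d e^{\theta t}P(I>t)\,dt .
\]
This formula and Lemma \ref{identities} give the assertions about the
zeroes. The function $\chi(-\theta)/\E[I]$ is the Laplace transform of a
probability density on $(0,d)$ that is positive throughout that interval.
It therefore satisfies the hypotheses of Lemma \ref{product} with $M=1$ and
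$d$ in place of $c$. This gives (\ref{chiEq}) and
$\sum\Re(1/w_k)<\infty$.

At $\theta=-x$ the infinite product in (\ref{chiEq}) has exponential order
$d/2$ as $x\to\infty$. Its $k$th factor, divided by $1+x^2/|w_k|^2$, lies
between $1$ and $1+2x\Re(1/w_k)$. By dominated convergence
$\sum\log(1+2x\Re(1/w_k))=o(x)$, so $\prod(1+x^2/|w_k|^2)$ also has order
$d/2$. Suppose $|w_k|\sim2\pi k/\alpha$, and compare this product with
\[
\prod_{k\ge1}\Bigl(1+\frac{\beta^2x^2}{4\pi^2k^2}\Bigr)
=\frac{\sinh(\beta x/2)}{\beta x/2}
\]
for $\beta$ on either side of $\alpha$. The comparison shows that its order
is $\alpha/2$.
\end{pf}

\begin{rem}
This contains \cite[Theorem 2.2]{wenocur}. The growth condition imposed
there makes $X$ bounded, and the non-lattice condition excludes purely
imaginary $w_k$.
\end{rem}

\begin{thm}\label{inversion}
Let the queue be stable with $0<c<\infty$. Suppose there are $\epsilon>0$
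and radii $r_m\uparrow\infty$ such that $|F|\ge\epsilon$ on the semicircles
$|\theta|=r_m$, $\Re\theta<0$. Write
$R_z(\theta)=\sum_{j\ge1} a_{z,j}(1-\theta/z)^{-j}$ for the principal part
of $\psi$ at a pole $z$. Then, away from the poles,
\begin{equation}\label{pfEq}
\psi(\theta)=1+\lim_{m\to\infty}\sum_{|z|<r_m}
\bigl(R_z(\theta)-R_z(0)\bigr),
\end{equation}
and for every $t>0$,
\begin{equation}\label{tailEq}
P(W>t)+\tfrac12P(W=t)=\lim_{m\to\infty}\sum_{|z|<r_m}\sum_{j\ge1}a_{z,j}
\sum_{l=0}^{j-1}e^{zt}\frac{(-zt)^l}{l!}.
\end{equation}
\end{thm}
\begin{pf}
We use the standard contour argument, as does \cite{wenocur}. By (\ref{wh}),
$|\psi|\le C=\max(1,2/\epsilon)$ on each full circle $|\zeta|=r_m$. The
integral of $\psi(\zeta)\bigl((\zeta-\theta)^{-1}-\zeta^{-1}\bigr)$ over
this circle is therefore $O(1/r_m)$. The residues at $\theta$, $0$ and $z$
are $\psi(\theta)$, $-1$ and $R_z(0)-R_z(\theta)$. This proves
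(\ref{pfEq}), the case $\theta=0$ being trivial.

The Laplace inversion formula (Widder
\cite[Chapter II, Theorem 7.6a]{widder}) states that for $t>0$
\[
P(W<t)+\tfrac12P(W=t)=\lim_{T\to\infty}\frac1{2\pi i}
\int_{1-iT}^{1+iT}\psi(\zeta)e^{\zeta t}\,\frac{d\zeta}{\zeta}.
\]
Close the contour along the arc $\zeta=r_me^{i\phi}$, $\Re\zeta\le1$. On
the arc the integrand with respect to $\phi$ has modulus at most
$Ce^{tr_m\cos\phi}\le Ce^t$, so the arc contributes $o(1)$ by dominated
convergence. The residue at $0$ is $1$. The substitution $\zeta=z(1-s)$
shows that the residue of $(1-\zeta/z)^{-j}e^{\zeta t}/\zeta$ at $z$ is the
coefficient of $s^{j-1}$ in $-e^{zt}e^{-zts}/(1-s)$. That coefficient is
$-e^{zt}\sum_{l<j}(-zt)^l/l!$, and (\ref{tailEq}) follows.
\end{pf}

\begin{rem}
Equation (\ref{pfEq}) is \cite[Theorem 2.4]{wenocur}, summed over expanding
discs as in the proof given there. In the setting of
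\cite[Theorem 2.6]{wenocur} all but finitely many poles are simple,
$a_{z_k,1}=O(1/k)$, and $\Re z_k=-\gamma\log k+O(1)$ with $\gamma>0$. The
terms of (\ref{tailEq}) are then $O(k^{-1-\gamma u})$ uniformly for
$t\ge u>0$. The series converges absolutely to a continuous function, so
$W$ has no positive atoms and the sum is $P(W>t)$, as that theorem asserts.
\end{rem}

\section{Examples}

The first example checks the exponent in (\ref{mainEq}). The second lies
outside the family of queues for which \cite{wenocur} verifies the
hypotheses on the zeroes.

\begin{example}
Simple random walk.

Let $U=1$ with probability $p\in(0,1/2)$ and $U=-1$ otherwise, and put
$e^\gamma=(1-p)/p$. Then $c=1$ and $z_k=-\gamma+2\pi ik$. Euler's product
for $\sinh$ turns (\ref{mainEq}) into
\[
\psi(\theta)=e^{\theta/2}\frac{\sinh(\gamma/2)}{\sinh((\gamma+\theta)/2)}
=\frac{1-e^{-\gamma}}{1-e^{-\gamma-\theta}},
\]
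the transform of the familiar geometric distribution.
\end{example}

\begin{example}
A D/G/1 queue with mixed service times.

Let $X=1/2$, and let $Y$ be an equal mixture of the uniform law on
$[0,7/8]$ and the law with density $2(1-y)$ on $[0,1]$. The computations in
\cite[Section 6.3.1]{wenocur} indicate two chains of zeroes with different
spacings, and the example is treated there heuristically. Since
$\E[Y]=37/96<1/2$ and $c=1/2$, Theorem \ref{main} gives (\ref{mainEq})
with exponential factor $e^{\theta/4}$.
\end{example}

\section{A Lemma from Complex Analysis}

\begin{lem}\label{product}
Let $f$ be entire and real on the real axis, with $f(0)=1$ and no zeroes
in $\Re\theta>0$. Suppose that $f$ has exponential order $0$ at $+\infty$
and $c>0$ at $-\infty$, and that for some constant $M$
\begin{equation}\label{bound}
|f(\theta)|\le M\max(1,e^{-c\Re\theta})\qquad(\theta\in\mathbb C).
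\end{equation}
Let $P_r(\theta)=\prod_{|z|<r}(1-\theta/z)$, where $z$ runs over the zeroes
of $f$ with multiplicity. Then
\[
f(\theta)=e^{-c\theta/2}\lim_{r\to\infty}P_r(\theta)
\qquad\text{and}\qquad
\sum_z\frac{1+2|\Re z|}{|z|^2}<\infty .
\]
\end{lem}
\begin{pf}
{\it Step 1: divide out the zeroes.}
The quotient $f_r=f/P_r$ is entire. On $|\theta|=2r$ each factor of $P_r$
has modulus at least $1$. By the maximum principle $|f_r|\le e^K$ on
$|\theta|\le2r$, where $K=2cr+\log M$. In $|\theta|<r$ the function $f_r$
has no zeroes, so there $f_r=e^h$ with $h(\theta)=\sum_{k\ge1}b_k\theta^k$
and $\Re h\le K$. For $0<s<r$,
\[
|b_k|s^k=\frac1\pi\Bigl|\int_0^{2\pi}
\bigl(K-\Re h(se^{i\phi})\bigr)e^{-ik\phi}\,d\phi\Bigr|\le2K,
\]
because $K-\Re h$ is nonnegative with mean $K$. Thus $|b_k|\le2Kr^{-k}$.
Since $K=O(r)$, it follows that $b_1$ stays bounded as $r\to\infty$, and
that $h(\theta)=b_1\theta+O(1/r)$ for each fixed $\theta$. Now
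\[
b_1=f'(0)+\sum_{|z|<r}\frac1z
\]
is real and non-increasing in $r$, since the zeroes are symmetric under
conjugation and $\Re z\le0$. So $b_1$ tends to a real limit $\lambda$, and
\begin{equation}\label{limit}
\lim_{r\to\infty}f_r(\theta)=e^{\lambda\theta}\qquad(\theta\in\mathbb C).
\end{equation}

{\it Step 2: reflect the zeroes.}
Put $g(\theta)=e^{-c\theta}f(-\theta)$, so that $|g|\le M$ on
$\Re\theta\ge0$ by (\ref{bound}). Consider the entire function
\[
g_r(\theta)=e^{-c\theta}f_r(-\theta)P_r(\theta)
=g(\theta)\prod_{|z|<r}\frac{z-\theta}{\overline z+\theta}.
\]
We have $|z-\theta|^2-|\overline z+\theta|^2=-4\,\Re z\,\Re\theta$. So each
factor of the last product has modulus $1$ on the imaginary axis and at
least $1$ to the right of it. Its modulus also tends to $1$ as
$|\theta|\to\infty$. The maximum principle on large half-discs now gives
$|g|\le|g_r|\le M$ on $\Re\theta\ge0$. By (\ref{limit}),
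$f_r(-x)\to e^{-\lambda x}$ and $P_r(x)\to e^{-\lambda x}f(x)$. Hence
\begin{equation}\label{sandwich}
|g(x)|\le e^{-(c+2\lambda)x}|f(x)|\le M\qquad(x>0).
\end{equation}
Both $f$ and $g$ have exponential order $0$ at $+\infty$, so
$c+2\lambda=0$, and (\ref{limit}) is the asserted product formula.

The series converges because
$P_r(1)^2=\prod_{|z|<r}\bigl(1+(1+2|\Re z|)/|z|^2\bigr)$ has a finite
limit.
\end{pf}

\begin{rem}
The statement of Lemma \ref{product} is not new. It is a special case of
the product representation for the Cartwright class (Levin
\cite[Chapter V]{levin}), which for finite Laplace integrals goes back to
Titchmarsh \cite{titch26}. The devices in the proof are also classical.
Step 1 is Landau's argument for Hadamard's theorem, with the
Borel--Carath\'eodory coefficient bound (see
\cite[Section 8.24]{titchbook}), and the boundedness of $\sum_{|z|<r}1/z$
is a theorem of Lindel\"of. Step 2 uses F.~Riesz's division by finite
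Blaschke products (see \cite[Chapter 2]{duren}), together with the
comparison of a function and its mirror image familiar from
Hermite--Biehler theory \cite[Chapter VII]{levin}. In a similar spirit,
Ransford \cite{ransford} derives Titchmarsh's convolution theorem from the
factorization of bounded analytic functions.
\end{rem}

\section{Conclusions and Open Questions}

The contribution of this note is the short route to (\ref{mainEq}) for
stable queues with $0<c<\infty$. The main difficulty in that formula is the
exponent $c/2$. Wenocur \cite{wenocur} starts from the factorization of
Smith \cite{smith}, applies Hadamard's theorem, and estimates the growth of
the product from the assumed positions of its zeroes. Those positions must
then be established for each family of queues. The Cartwright theory used
by Kuznetsov and Peng \cite{kp} avoids that analysis, but it is a
substantial theory, built for zeroes on both sides of a line. Here all the
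zeroes lie on one side. This makes $b_1$ monotone in Step 1 and produces
the two-sided bound (\ref{sandwich}) in Step 2, so the zeroes never have to
be counted or located.

For the same reason the method gives no asymptotics for the zeroes, and
numerical work still calls for those in \cite{kp} and \cite{wenocur}. We
have also not determined whether the condition on semicircles can be
dropped from Theorem \ref{inversion}. A corresponding partial fraction
expansion for L\'evy processes is conjectured in \cite[Section 2.2]{kp}.

\end{document}
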